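# Almost-Linear Time Training of Language Models with All N-grams via Suffix Tree Based Network Flow

Claude

*Autonomous unpublished manuscript*

## Abstract

Suffix trees make one gradient step of an N-gram model about as cheap as reading its corpus. This paper shows that for the log-linear (maximum entropy) language model, the *entire training problem* is almost as cheap. The model has a weight for each of the up to $\Theta(n^2)$ N-grams in a corpus of $n$ words, and a separable convex penalty such as ridge or lasso. We solve it to additive error $\varepsilon$ in deterministic time $n^{1+o(1)}$, up to factors polylogarithmic in $1/\varepsilon$ and in the scale of the penalty. The bound is independent of the N-gram length, the vocabulary size, and the conditioning of the problem. The algorithm reduces training to logarithmically many minimum-cost flow problems of nearly linear size. We also show that adding skip-bigram features makes training as hard as solving general sparse linear equations with bounds on the variables.

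## 1 Introduction

The oldest use of N-grams is to predict the next word of a text. A log-linear language model does so by giving each N-gram a weight. It scores a candidate word by the total weight of the N-grams that the word would complete, and it normalizes the exponentiated scores over the vocabulary (Rosenfeld, 1996). With a ridge or lasso penalty these models are competitive with the best count-based smoothing methods (Chen, 2000; Goodman, 2004). Their long-standing drawback is training time (Goodman, 2001).

That time has three sources. A corpus of $n$ words can contain $\Theta(n^2)$ distinct N-grams. Every position needs a normalizing sum over the whole vocabulary. Finally, the optimizer needs many iterations. Paskov, Mitchell, and Hastie (Paskov, 2015) set out to make learning with long N-grams as cheap as a scan of the corpus, and they proved that an N-gram matrix can be multiplied by a vector in $O(n)$ time. This bounds the cost of an iteration and leaves the number of iterations open. Standard bounds on that number are polynomial in the condition number or in the inverse accuracy.

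This paper removes all three costs for language models. We show that the regularized model over all N-grams of a corpus can be trained to accuracy $\varepsilon$ in time
$$n^{1+o(1)}\log^{O(1)}(U/\varepsilon),$$
where $U$ bounds the range and slope of the penalty. For ridge or lasso with parameter $\lambda$, it suffices to take $U$ polynomial in $n$, $\lambda$, and $1/\lambda$. A recent randomized flow algorithm improves the bound to $n\log^{O(1)}(nU/\varepsilon)$ in expectation. The softmax is neither sampled nor replaced by a hierarchical one.

The proof uses the top-down recursion of (Paskov, 2015) as a change of variables. Every penalty term then depends on the difference of two variables, as in the dual of a network flow problem. The normalizers can be put in this form too, but the resulting network has an arc for every position and every word. A small circuit computes all of the normalizers, yet sharing sums destroys the network form. Our main lemma restores it. It gives a network problem on the circuit itself, and a half step toward the solution of that problem halves the optimality gap from *any* feasible point.

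Section 2 develops the algorithm and proves the main result, Theorem 3. Section 3 treats common penalties, feature screening, and held-out data. Section 4 gives reductions that indicate how far the result can be extended. Our results are theoretical, and we report no experiments.

### 1.1 Related Work

The closest work on language models is (Nelakanti, 2013), which collapses N-grams along a suffix tree and trains by proximal gradient methods with tree-structured penalties. The hierarchical method of (Wu, 2000), implemented in (Alumäe, 2010), shares normalizing sums among nested contexts. These methods reduce the cost of an iteration, as (Paskov, 2015) does for document-level models. Word classes (Goodman, 2001) also speed up normalization, but they change the model. We know of no earlier almost-linear bound on total training time to high accuracy, even for bigrams over an unrestricted vocabulary.

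Minimum-cost flow was solved in almost-linear time by (Chen, 2022), and deterministically by (van den Brand, 2023). Those papers also handle convex costs that are separable over arcs, including matrix scaling, in time almost linear in the number of non-zero entries. The matrix that arises here can have $n^2$ non-zeros. When an entropy problem is routed through shared intermediate nodes, its objective acquires a concave term at each such node (Akamatsu, 1997), so the convex flow algorithms do not directly apply to the compressed network.

Several of our ingredients are borrowed. Lemma 1 adapts the merging of duplicate features in (Nelakanti, 2013) and (Paskov, 2015). Theorem 1 combines the nesting used by (Wu, 2000) with the standard dyadic decomposition of intervals. The Jensen step in Lemma 2 is that of generalized iterative scaling (Darroch, 1972). The outer loop is a form of iterative refinement (Adil, 2019), and piecewise linear approximation of convex network problems is classical (Ahuja, 2003). Our contribution is the network formulation of training, together with the two-sided bound that lets it be solved at the size of the corpus.

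### 1.2 Training Log-Linear Language Models

Let $\mathcal C$ be a corpus of documents with $n\ge2$ words in total, and let $\Sigma$ be the set of words that occur in it. Position $i\in\{1,\dots,n\}$ holds the word $x_i$. Its *history* $h_i$ is the part of its document that precedes it. Fix $K\in\{1,2,\dots\}\cup\{\infty\}$ and let $\mathcal S$ be the set of non-empty substrings of the documents that have length at most $K$. Weights $w\in\mathbb R^{\mathcal S}$ define the scores and probabilities
$$\phi_w(h,a)=\sum_{\substack{s\in\mathcal S\\ s\text{ a suffix of }ha}}w_s,\qquad p_w(a\mid h)=\frac{e^{\phi_w(h,a)}}{\sum_{b\in\Sigma}e^{\phi_w(h,b)}}.$$
The training problem is
$$\underset{w}{\text{minimize}}\quad F(w)=-\sum_{i=1}^n\log p_w(x_i\mid h_i)+\sum_{s\in\mathcal S}\rho(w_s). \tag{1}$$

For an integer $U\ge2$, call a convex function $\mathbb R\to\mathbb R\cup\{+\infty\}$ *$U$-tame* if:

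- its domain is a closed interval with integer endpoints in $[-U,U]$;
- it is $U$-Lipschitz on its domain;
- it can be evaluated at a rational point to $b$ binary places in time polynomial in $b$, $\log U$, and the length of the argument.

We assume that $\rho$ is $U$-tame and that $\rho(0)$ is finite. Section 3.1 shows that this covers unconstrained ridge and lasso. Throughout, $0<\varepsilon<1$, and a point is *$\varepsilon$-optimal* if its objective exceeds the minimum by at most $\varepsilon$.

### 1.3 Background and Notation

#### 1.3.1 Suffix Trees and Links

Call two substrings of the corpus equivalent if their occurrences end at the same places. The empty string forms a class of its own, the root. The classes are the nodes of a tree $\mathcal T$, the suffix tree of the reversed documents. Write $\mathrm p(v)$ for the parent of $v$ and $\operatorname{len}(v)$ for the length of its longest string. A non-root node $v$ consists of the suffixes of that string with lengths in $(\operatorname{len}(\mathrm p(v)),\operatorname{len}(v)]$, and the next shorter suffix is the longest string of $\mathrm p(v)$. We count a node among its own ancestors.

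A pair $(v,a)$ is a *link* if $ua$ occurs in the corpus for one, and hence every, $u\in v$. Let $J$ be the set of links. The nodes and links are the states and transitions of the directed acyclic word graph of the corpus. By (Blumer, 1987), there are $O(n)$ nodes and $O(n)$ links, whatever the size of $\Sigma$. They can be computed, along with $\mathrm p$ and $\operatorname{len}$, in $O(n\log n)$ time by keeping the transitions in balanced search trees.

#### 1.3.2 Circuits

A *circuit* is a directed graph with three layers of nodes: inputs, gates, and outputs. Its arcs lead from inputs to gates and from gates to outputs. Every gate has an incoming and an outgoing arc, and every output has an incoming arc. The circuit *represents* the matrix $M$ in which $M_{ij}$ counts the paths from input $j$ to output $i$.

#### 1.3.3 Minimum-Cost Flow

A minimum-cost flow problem with $m$ arcs and $L$-bit integer demands, capacities, and costs can be solved exactly and deterministically in time $m^{1+o(1)}L^{O(1)}$ (van den Brand, 2023, Theorem 1.1). A recent preprint gives a Las Vegas algorithm with expected time $m(L+\log m)^{O(1)}$ (arXiv:2612.21496). Only our randomized bound relies on the preprint.

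We need the dual problem. For integers $b_v$, and arcs $e=(u,v)$ with integer costs $c_e$ and capacities $\kappa_e\in\{0,1,\dots\}\cup\{\infty\}$, it reads
$$\underset{t}{\text{minimize}}\quad\sum_v b_vt_v+\sum_{e=(u,v)}\kappa_e\,(t_u-t_v-c_e)_+ . \tag{2}$$
An infinite capacity stands for the constraint $t_u-t_v\le c_e$.

When its minimum is finite, an integer minimizer of (2) can be found with two flow computations, in the following standard way. Replace infinite capacities by a number exceeding the sum of all $|b_v|$ and all finite capacities. A basic optimal flow stays below this number, so by complementary slackness the minimizers do not change. Compute an optimal flow with net inflow $b_v$ at each $v$. Add to its residual graph a source with a zero-cost arc to every node. The negated distances from this source minimize (2). A second minimum-cost flow, sending one unit to every node with ample capacities, uses only shortest-path arcs and so reveals these distances.

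## 2 Fast Training

We first merge N-grams that the loss cannot distinguish. Each $s\in\mathcal S$ has the form $ua$ with $a\in\Sigma$, so $\mathcal S$ is partitioned into the sets
$$\mathcal S_j=\{ua: u\in v,\ |u|<K\},\qquad j=(v,a)\in J.$$
The size $k_j=|\mathcal S_j|$ is read off from $\operatorname{len}$. Put $\theta_j=\sum_{s\in\mathcal S_j}w_s$ and $\rho_j(\theta)=k_j\rho(\theta/k_j)$. If $k_j=0$, let $\rho_j$ be $0$ at the origin and $+\infty$ elsewhere. Let $v_i$ be the node that contains $h_i$. All $v_i$ are found by following links along the documents.

**Lemma 1.** *The score $\phi_w(h_i,a)$ is the sum of $\theta_{(v,a)}$ over the ancestors $v$ of $v_i$ for which $(v,a)$ is a link. For fixed $\theta$, the least possible penalty in (1) is $\sum_j\rho_j(\theta_j)$, and it is attained by setting $w_s=\theta_j/k_j$ for $s\in\mathcal S_j$.*

*Proof.* Since $h_i$ begins a document, it is the longest string in $v_i$. Its suffixes are therefore exactly the strings in the ancestors of $v_i$, which gives the first claim. The second is Jensen's inequality. □

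### 2.1 Structure of the Backoff Matrix

If $(v,a)$ is a link and $v$ is not the root, then $(\mathrm p(v),a)$ is also a link. We call it the parent $\mathrm p(j)$ of $j=(v,a)$. Every word has a link at the root, and these links receive a dummy parent $0$. Following equation (6a) of (Paskov, 2015), define
$$\beta_0=0,\qquad \beta_j=\theta_j+\beta_{\mathrm p(j)}.$$
This is an invertible change of variables.

Let $j(i,a)$ be the link $(v,a)$ at the lowest ancestor $v$ of $v_i$ that has one. Lemma 1 gives $\phi_w(h_i,a)=\beta_{j(i,a)}$. Define the *backoff matrix* $M\in\{0,1\}^{n\times J}$ by setting $M_{ij}=1$ if and only if $j=j(i,a)$ for some $a$. Note that $j(i,x_i)=(v_i,x_i)$, and let $n_j$ count the positions $i$ with $(v_i,x_i)=j$. Problem (1) becomes
$$\underset{\beta}{\text{minimize}}\quad\sum_{i=1}^n\log\sum_{j\in J}M_{ij}e^{\beta_j}-\sum_{j\in J}n_j\beta_j+\sum_{j\in J}\rho_j(\beta_j-\beta_{\mathrm p(j)}). \tag{3}$$
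The matrix $M$ has $n|\Sigma|$ non-zero entries, but it has a much shorter description.

**Theorem 1.** *The backoff matrix is represented by a circuit with $O(n\log n)$ nodes and arcs, which can be built in $O(n\log n)$ time.*

*Proof.* Renumber the positions $i$ according to the preorder rank of $v_i$. The set $P(v)$ of positions whose node lies in the subtree of $v$ is then an interval.

Let $j=(v,a)$. Because links are inherited by ancestors, $M_{ij}=1$ exactly when $i\in P(v)$ and $i\notin P(c)$ for every child link $(c,a)$ of $j$. If $j$ has $d_j$ children, the support of its column is thus a disjoint union of at most $d_j+1$ intervals. Summing over $j$ gives at most $2|J|=O(n)$ intervals.

Split each of these into $O(\log n)$ disjoint dyadic intervals, that is, intervals of the form $(q2^k,(q+1)2^k]$. Create one gate for each distinct dyadic interval that is used. Join input $j$ to the gates that partition its column, and join each gate to the positions it contains. There are exactly $M_{ij}$ paths from $j$ to $i$. Each position lies in $O(\log n)$ of the dyadic intervals, so there are $O(n\log n)$ arcs in total. □

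Problem (3) is therefore an instance of the following problem. We are given a circuit with inputs $J$ and outputs $I$ that represents $M$. We are also given a list $E$ of ordered pairs from $J\cup\{0\}$, which includes every pair $(j,0)$, and a $U$-tame function $r_e$ for each $e\in E$. With $\beta_0=0$, we wish to minimize
$$G(\beta)=\sum_{i\in I}\log\sum_{j\in J}M_{ij}e^{\beta_j}+\sum_{e=(j,k)\in E}r_e(\beta_j-\beta_k). \tag{4}$$
The *size* $m$ of the instance is its total number of nodes, arcs, and pairs. We call $\beta$ *feasible* if $G(\beta)$ is finite. Feasible points satisfy $\|\beta\|_\infty\le U$. Since log-sum-exp is 1-Lipschitz in the maximum norm, $G$ is $2mU$-Lipschitz in that norm on the feasible set.

### 2.2 A Network Surrogate for the Normalizers

Fix a feasible $\beta$ and evaluate the circuit in the log domain. Set $y_j=\beta_j$ at the inputs, and at every other node set
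$$y_v=\log\sum_{u:\,(u,v)\text{ an arc}}e^{y_u}.$$
The first sum in (4) equals $\sum_{i\in I}y_i$.

From each output start a backward random walk that moves from $v$ to an in-neighbor $u$ with probability $e^{y_u-y_v}$. These probabilities telescope, so the walk from $i$ ends at input $j$ with probability $M_{ij}e^{\beta_j-y_i}$. Let $f_v$ be the expected number of walks that visit $v$. The expected number that traverse the arc $(u,v)$ is
$$f_{uv}=f_ve^{y_u-y_v},\qquad\text{and}\qquad 0<f_{uv}\le f_v\le m.$$

Now give *every* node of the circuit a free variable $t_v$, set $t_0=0$, and define
$$H(t)=\sum_{i\in I}t_i+\sum_{\text{arcs }(u,v)}f_{uv}\big(e^{t_u-t_v}-1\big)+\sum_{e=(j,k)\in E}\big[r_e(\beta_j-\beta_k+t_j-t_k)-r_e(\beta_j-\beta_k)\big]. \tag{5}$$
Each term is a convex function of the difference of two variables and vanishes at $t=0$. Write $t_J$ for the restriction of $t$ to the inputs. The next lemma says that $H$ attains every decrease available to $G$, and that half of any decrease in $H$ can be realized in $G$.

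**Lemma 2.**

1. *For every feasible $\beta'$ there is a $t$ with $H(t)=G(\beta')-G(\beta)$. It satisfies $\|t\|_\infty\le2U$, and $f_{uv}e^{t_u-t_v}\le m$ on every arc.*
2. *If $H(t)$ is finite, then $\beta+\frac12t_J$ is feasible and $G(\beta+\frac12t_J)\le G(\beta)+\frac12H(t)$.*

*Proof.* For the first part, let $y'$ be the node values at $\beta'$ and put $t=y'-y$. Then $\|t\|_\infty\le\|\beta'-\beta\|_\infty\le2U$. At every gate or output $v$, summing over in-neighbors gives
$$\sum_uf_{uv}e^{t_u-t_v}=f_v\sum_ue^{y'_u-y'_v}=f_v=\sum_uf_{uv}.$$
Hence each term on the left is at most $m$, and the middle sum of (5) is zero. The other two sums add up to $G(\beta')-G(\beta)$.

For the second part, let $y''$ be the node values at $\beta+\frac12t_J$. Let the walk from output $i$ pass through the random gate $g$ and end at the random input $j$. Then
$$\begin{aligned}
y''_i-y_i=\log\mathbb E\,e^{t_j/2}
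&=\tfrac12t_i+\log\mathbb E\exp\Big(\tfrac12(t_j-t_g)+\tfrac12(t_g-t_i)\Big)\\
&\le\tfrac12t_i+\tfrac12\mathbb E\big[e^{t_j-t_g}-1\big]+\tfrac12\mathbb E\big[e^{t_g-t_i}-1\big].
\end{aligned}$$
The inequality uses $\log x\le x-1$ and then the convexity of the exponential. Summing the right side over $i$ gives one half of the first two sums in (5).

For the remaining terms, convexity gives
$$r_e(x+\delta/2)-r_e(x)\le\tfrac12\big[r_e(x+\delta)-r_e(x)\big].$$
This proves feasibility and completes the bound. □

Neither part requires the step to be small. This is why no condition number will appear.

### 2.3 Minimizing the Surrogate

It suffices to obtain half of the best decrease in $H$. Geometrically spaced breakpoints achieve this with a single linear problem.

**Lemma 3.** *Let $W\ge2$ and let $\tau\le1$ be a power of two. Let $H(t)=\sum_{e=(u,v)}g_e(t_u-t_v)$ have at most $m$ terms. Suppose each $g_e$ is convex and $W$-Lipschitz on its domain, that $g_e(0)=0$, and that the domain is a closed subinterval of $[-W,W]$ with endpoints in $\tau\mathbb Z$. Then we can find a $t$ with*
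$$H(t)\le\tfrac12\min H+3mW\tau.$$
*This takes $O(m\log(W/\tau))$ evaluations of the $g_e$ to accuracy $\tau^2/4$, and one instance of (2) with $O(m\log(W/\tau))$ arcs and $O(\log(mW/\tau))$-bit integers.*

*Proof.* Consider one term $g$ with domain $[a,b]$. Take as breakpoints $a$, $0$, $b$, and all points $\pm2^k\tau$ with $k\ge0$ that lie in $[a,b]$. Let $\bar g$ interpolate $g$ linearly between them. Then $\bar g$ is convex and $W$-Lipschitz, and $\bar g\ge g$. We claim that
$$\bar g(x/2)\le\tfrac12g(x)+W\tau\qquad\text{for }x\in[a,b]. \tag{6}$$
For $|x|<\tau$ this follows from the Lipschitz bounds. Otherwise some breakpoint $q$ lies between $x/2$ and $x$. Convexity and $\bar g(0)=g(0)=0$ then give
$$\bar g(x/2)\le\frac{x}{2q}\,\bar g(q)=\frac{x}{2q}\,g(q)\le\frac{x}{2q}\cdot\frac qx\,g(x)=\tfrac12g(x).$$

Distinct breakpoints are at least $\tau$ apart. The evaluations therefore let us approximate each slope of $\bar g$, to within $\tau$, by a multiple of $\tau$. Replace the approximations by their running maxima from left to right. This keeps the error bound, because the true slopes are non-decreasing. Let $\tilde g$ be the convex function on $[a,b]$ with these slopes and $\tilde g(0)=0$. Then $|\tilde g-\bar g|\le W\tau$.

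If the breakpoints are $q_0<\dots<q_\ell$ and the slopes are $s_1\le\dots\le s_\ell$, then on $[a,b]$
$$\tilde g(x)=\text{const}+s_1x+\sum_{k=1}^{\ell-1}(s_{k+1}-s_k)(x-q_k)_+ .$$
Two arcs of infinite capacity enforce $a\le x\le b$. When $a=b$, only these arcs are needed. After measuring variables and slopes in units of $\tau$, minimizing $\tilde H(t)=\sum_e\tilde g_e(t_u-t_v)$ is thus an instance of (2), and its minimum is finite.

Let $t$ minimize $\tilde H$ and let $t^*$ minimize $H$. Using (6) in the last step,
$$H(t)\le\tilde H(t)+mW\tau\le\tilde H(t^*/2)+mW\tau\le\tfrac12H(t^*)+3mW\tau.\qquad\square$$

### 2.4 Fast Training Algorithm

Let $W=8mU$, and let $\tau$ be the largest power of two that is at most $\varepsilon/(24mW)$. Starting from a feasible integer point, the algorithm repeats the following round.

1. Compute the values $y_v$ and $\log f_{uv}$ at the current $\beta$.
2. Form the surrogate (5). Restrict each output term $t_i-t_0$ to $[-2U,2U]$. Restrict the difference on each arc $(u,v)$ to $[-4U,\min(4U,B_{uv})]$, where $B_{uv}$ is an integer with $0\le B_{uv}-\log(m/f_{uv})\le2$.
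3. Apply Lemma 3 to the restricted surrogate, and shift the resulting $t$ so that $t_0=0$.
4. Replace $\beta$ by $\beta+\frac12t_J$, rounding every coordinate down to a multiple of $\tau$.

**Theorem 2.** *Consider an instance of (4) of size $m$ with a given feasible integer point, and let $L=\log(mU/\varepsilon)$. The algorithm reaches an $\varepsilon$-optimal point in $O(L)$ rounds. Each round takes $mL^{O(1)}$ time, plus two minimum-cost flow computations with $O(mL)$ arcs and $O(L)$-bit integers.*

*Proof.* We maintain the invariant that $\beta$ is feasible and has coordinates in $\tau\mathbb Z$.

*Lemma 3 applies.* The surrogate has at most $m$ terms. Each restricted arc term has slope at most $f_{uv}e^{B_{uv}}\le e^2m\le W$, and its domain contains $0$ because $f_{uv}\le m$. The output terms have slope $1$. The terms from $E$ are $U$-Lipschitz. By the invariant, their domains contain $0$, lie in $[-2U,2U]$, and have endpoints in $\tau\mathbb Z$.

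*The invariant is preserved.* By Lemma 2, $\beta+\frac12t_J$ is feasible. Feasibility is a system of inequalities $\beta_j\le\beta_k+c$ with integer $c$. Rounding down to $\tau\mathbb Z$ is monotone, fixes $\beta_0=0$, and commutes with adding an integer. It therefore preserves these inequalities.

*The gap contracts.* Let $\gamma=G(\beta)-\min G$. Apply the first part of Lemma 2 to a minimizer of $G$. The resulting vector obeys the restrictions of step 2, so the restricted surrogate has minimum at most $-\gamma$. Step 3 thus returns a $t$ with $H(t)\le-\gamma/2+3mW\tau$. Rounding changes $G$ by at most $2mU\tau\le mW\tau$. By the second part of Lemma 2, the new gap is at most
$$\gamma+\tfrac12\big(-\tfrac12\gamma+3mW\tau\big)+mW\tau\le\tfrac34\gamma+3mW\tau.$$
The initial gap is at most $2mU\cdot2U$. After $k$ rounds the gap is therefore at most $(3/4)^k\,4mU^2+12mW\tau$. This is at most $\varepsilon$ for some $k=O(L)$.

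*$O(L)$ bits suffice.* The numbers $f_{uv}$ can be exponentially small, so we store only their logarithms. These, and the $y_v$, have magnitude $O(U+\log m)$. We have $\log f_i=0$ at an output, and at a gate
$$\log f_g=\log\sum_{i:\,(g,i)\text{ an arc}}e^{y_g-y_i}.$$
Every $\log f_{uv}=\log f_v+y_u-y_v$ is thus obtained from $\beta$ by a constant number of layers of additions, subtractions, and log-sum-exps. We evaluate a log-sum-exp after subtracting its largest argument. Each layer amplifies absolute error by at most a constant factor, so any accuracy $2^{-O(L)}$ is reached in $mL^{O(1)}$ time.

This accuracy suffices to choose $B_{uv}$. It also suffices to evaluate an arc term as $\exp(\log f_{uv}+x)-\exp(\log f_{uv})$, because both exponents are at most $\log m+2$ on the restricted domain. The $r_e$ can be evaluated by tameness. Lemma 3 and section 1.3.3 now give the stated cost. □

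Combining the pieces gives our main result.

**Theorem 3.** *Let $\mathcal C$ be a corpus of $n$ words over any vocabulary, let $1\le K\le\infty$, and let $\rho$ be $U$-tame with $\rho(0)$ finite. Put $L=\log(nU/\varepsilon)$. An $\varepsilon$-optimal solution of (1), described by $O(n)$ numbers of $O(L)$ bits, can be computed in $nL^{O(1)}$ time plus $O(L)$ minimum-cost flow computations, each with $O(nL^2)$ arcs and $O(L)$-bit integers. The total time is*
$$n^{1+o(1)}L^{O(1)}$$
*deterministically, and $nL^{O(1)}$ in expectation with the Las Vegas algorithm of section 1.3.3.*

*Proof.* By Lemma 1, an $\varepsilon$-optimal solution of (3) gives one of (1) through
$$w_s=(\beta_j-\beta_{\mathrm p(j)})/k_j,\qquad s\in\mathcal S_j.$$
To write (3) in the form (4), use the circuit of Theorem 1. Attach $\rho_j$ to the pair $(j,\mathrm p(j))$. Attach the function $x\mapsto-n_jx$, with domain $[-nU,nU]$, to a further pair $(j,0)$. This domain excludes no feasible point, since $\beta_j$ is a sum of at most $n$ weights.

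All of these functions are $nU$-tame, the size is $m=O(n\log n)$, and $\beta=0$ is feasible. The claim follows from Theorem 2 and the flow bounds of section 1.3.3. □

#### 2.4.1 Efficiency Gains

A document of $n$ distinct words has $\Theta(n^2)$ N-grams, and its backoff matrix has $n^2$ non-zero entries. Any method that writes out either object takes quadratic time. This includes a convex flow solver applied to the uncompressed network.

First-order methods can use suffix structure to avoid both objects. However, the curvature of the loss can be $\Omega(n)$ already for unigrams over two words. The standard guarantee for accelerated gradient descent with ridge parameter $\lambda$ is then of order $\sqrt{n/\lambda}\,\log(1/\varepsilon)$ iterations. With linear-time gradients this gives about $n^{3/2}/\sqrt\lambda$ time. For the lasso, the corresponding guarantee is polynomial in $1/\varepsilon$. Theorem 3 gives $n^{1+o(1)}$ in both cases, even when $\lambda$ and $\varepsilon$ are inverse polynomials in $n$.

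## 3 Common Usage Patterns

The proof of Theorem 3 does not need the $\rho_j$ to come from a single function $\rho$. Each link may have its own $U$-tame penalty. We then start from any integer values $\theta_j$ in their domains and bound $|\beta_j|$ by $|J|U$.

The loss may also be restricted to a subset of the positions. We delete the other outputs and any gates left without outputs, and we count $n_j$ over the subset. We call this extension, with both freedoms, the *general training problem*. The bounds of Theorem 3 hold for it.

### 3.1 Ridge, Lasso, and Sign Constraints

**Corollary 1.** *Let $\rho(x)=\lambda_1|x|+\lambda_2x^2$, where $\lambda_1,\lambda_2\ge0$ are rationals of $O(\log\Lambda)$ bits and $1/\Lambda\le\lambda_1+\lambda_2\le\Lambda$ for an integer $\Lambda\ge2$. With or without the constraint $w\ge0$, problem (1) can be solved to accuracy $\varepsilon$ in deterministic time $n^{1+o(1)}\log^{O(1)}(\Lambda/\varepsilon)$.*

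*Proof.* Every term of $F$ is non-negative, and $F(0)=n\log|\Sigma|\le n^2$. Since $\rho(x)\ge|x|/\Lambda$ for $|x|\ge1$, every minimizer has $|w_s|\le n^2\Lambda$. Restricted to this range, $\rho$ is $2n^2\Lambda^2$-tame. □

Under the constraint $w\ge0$, the solution remains optimal when *every* string over $\Sigma$ of length at most $K$ is allowed as a feature. A string absent from the corpus is never a suffix of $h_ix_i$, so a positive weight on it can only increase the normalizers and the penalty.

Long N-grams are often penalized more heavily than short ones. With positive coefficients $\lambda_\ell$ depending on the length, the ridge and lasso link penalties are respectively
$$\rho_j(\theta)=\theta^2\Big/\sum_{s\in\mathcal S_j}\lambda_{|s|}^{-1}\qquad\text{and}\qquad\rho_j(\theta)=|\theta|\min_{s\in\mathcal S_j}\lambda_{|s|}.$$
The lengths in $\mathcal S_j$ form an interval, so these coefficients come from prefix sums and range minima.

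### 3.2 Filtering and Holding Out Data

The N-grams in $\mathcal S_j$ end at the same positions. A filter based on counts or document frequencies therefore keeps or discards all of them together. Discarding them amounts to fixing $\theta_j=0$.

To validate a model, build $\mathcal T$ on the training and held-out documents together. Restrict the loss to the training positions, and fix $\theta_j=0$ for links with no training occurrence. This is exactly problem (1) for the training documents. One evaluation of the full circuit then gives the normalizers at all held-out positions, and hence the held-out perplexity.

## 4 Limits of the Approach

We first show that the use of flow algorithms reflects the difficulty of the problem. Any algorithm for the general training problem yields one of essentially the same speed for the value of a weighted bipartite matching.

**Theorem 4.** *Consider a bipartite graph with $r$ vertices on each side, $m$ edges, no isolated vertices, and integer weights in $[1,C]$. Computing its maximum matching weight reduces to one general training problem with $K=2$, $n=2m$, $U=O(r^2C)$, and $\varepsilon=1/2$.*

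*Proof.* Let the sides be $A$ and $B$. Let $g(u,a)$ be the weight of an edge, with $g=0$ on non-edges, and put $\Gamma=10r^2$. Create a two-word document $ua$ for each edge. For each $u\in A$, train on the second position of one document $ua_u$.

Fix $w_{ua}=\Gamma g(u,a)$ for each edge, and fix $w_u=0$ for $u\in A$. For $a\in B$, let $w_a\in[0,\Gamma C]$ carry the penalty $(|\{u:a_u=a\}|-1)\,w_a$. Up to a known constant, the objective is
$$\sum_{u\in A}\log\Big(r+\sum_{a\in B}e^{w_a+\Gamma g(u,a)}\Big)-\sum_{a\in B}w_a.$$
This is within $r\log(2r)$ of
$$\sum_{u\in A}\max_{a\in B}\big(w_a+\Gamma g(u,a)\big)-\sum_{a\in B}w_a.$$
By duality for the assignment problem, the unconstrained minimum of the last expression is $\Gamma$ times the maximum matching weight. At a minimizer, each $a$ attains the maximum for its partner in an optimal assignment. Hence the $w_a$ differ by at most $\Gamma C$, and a common shift moves them into $[0,\Gamma C]$ without changing the value. Since $r\log(2r)+1<\Gamma/2$, the trained objective determines the matching weight by rounding. □

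Next we show that the nesting of the features matters. A *skip-bigram* $p{*}a$ contributes to the score of $a$ when the second-to-last word of the history is $p$. Suppose that we add the skip-bigrams of the corpus to the model with $K=2$.

Consider systems of equations $z_a+z_b=z_c$, with $a,b,c$ distinct, in which each variable is confined to an interval with integer endpoints in $[-B,B]$. Sparse linear programs with bounded data and solutions reduce to such systems by repeated addition and doubling (Itai, 1978; Ding, 2022). We know of no almost-linear time algorithm that solves them to high accuracy.

**Theorem 5.** *A feasible system of $m$ such equations reduces to a general training problem with unigram, bigram, and skip-bigram features on $n=18m$ words. Its penalties are interval constraints of magnitude $O(B+\log(m/\varepsilon))$. Any $\varepsilon$-optimal model gives a $z$ that obeys the bounds and satisfies each equation to within $12\sqrt\varepsilon$.*

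*Proof.* Make each variable $a$ a word whose unigram weight is $z_a$. For each equation $z_a+z_b=z_c$, take five new words $p,p',q,q',o$ and six documents
$$pq'o,\quad pq'a,\qquad p'qo,\quad p'qb,\qquad pqo,\quad pqc.$$
Train on the last word of each document. Let $R=3B+\lceil\log(n^2/\varepsilon)\rceil$. With $\xi,\eta$ free in $[-B,B]$, set
$$w_{p*o}=\xi,\qquad w_{qo}=R+\eta,\qquad w_{q'o}=w_{q'a}=w_{qc}=w_{p'*o}=R,\qquad w_{p'*b}=2R.$$
Fix all remaining weights at zero. The two words observed after each history have the following scores.

| History | Score of $o$ | Other word | Its score |
|---|---|---|---|
| $pq'$ | $R+\xi$ | $a$ | $R+z_a$ |
| $p'q$ | $2R+\eta$ | $b$ | $2R+z_b$ |
| $pq$ | $R+\xi+\eta$ | $c$ | $R+z_c$ |

In each row, every other word scores at least $R-3B$ below both. If the two scores differ by $\Delta$, the two positions therefore contribute $2\log(2\cosh(\Delta/2))$ to the loss, plus an amount between $0$ and $ne^{3B-R}$. These extra amounts total at most $\varepsilon$.

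A solution of the system lets us make every $\Delta$ zero, so the minimum is at most $6m\log2+\varepsilon$. At an $\varepsilon$-optimal point every row thus has $\log\cosh(\Delta/2)\le\varepsilon$. This gives $1+\Delta^2/8\le e^\varepsilon\le1+2\varepsilon$, so $|\Delta|\le4\sqrt\varepsilon$. The three differences for an equation are $\xi-z_a$, $\eta-z_b$, and $\xi+\eta-z_c$, and the triangle inequality completes the proof. □

The document-level problems of (Paskov, 2015) face a similar barrier, and we do not improve their running time. Every 0/1 matrix with $n$ ones and no zero column is the unigram matrix of a corpus of $n$ words. An analogue of Theorem 3 for those problems would therefore solve regression on arbitrary sparse 0/1 matrices to high accuracy in almost-linear time.

## 5 Conclusion

A regularized log-linear language model over all N-grams of a corpus can be trained to high accuracy in almost the time needed to read the corpus. The suffix tree turns the penalty into a function of differences and compresses the normalizers into a small circuit. A surrogate on that circuit then reduces training to logarithmically many flow problems.

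Several questions remain. The fastest known flow algorithms are intricate, and it would be useful to test the reduction with practical solvers, since its number of rounds does not depend on the solver. Our method does not cover the non-separable tree norms of (Nelakanti, 2013), nor negative weights on N-grams that are absent from the corpus. Finally, the reductions of section 4 use feature-specific penalties, so a uniform ridge penalty may admit a simpler algorithm.
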